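\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{An Efficient Algorithm with a Short Proof\\ for Robust Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear regression with covariates from $\normal(0,I_d)$ and Gaussian noise of variance $\sigma^2$, when an adversary replaces an $\eps$-fraction of the examples. Diakonikolas, Kong and Stewart proved that $\tilde O(d/\eps^2)$ examples suffice to estimate the regression vector to error $O(\sigma\eps\log(1/\eps))$ in polynomial time. We give a short, self-contained proof of their theorem, using $O((d+\log(1/\tau))/\eps^2)$ examples for failure probability $\tau$.
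\begin{itemize}
\item The algorithm is weighted least squares with one downweighting rule, applied to the residual and to the top principal component of the covariates. It never estimates $\sigma$, and its running time bound involves neither $\sigma$ nor the regression vector.
\item The analysis uses only second moments of linear functions. Its one probabilistic ingredient is the standard bound on the singular values of a Gaussian matrix, and the error bound is one application of the Cauchy--Schwarz inequality.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Background and Problem Definition}

A single outlier can move the least squares estimator arbitrarily far. Efficient high-dimensional estimators that withstand a constant fraction of outliers were found for means and covariances in \cite{DKK16,LRV16}. Diakonikolas, Kong and Stewart \cite{DKS19} then gave one for Gaussian linear regression, with nearly optimal error and sample size. This paper gives a simpler proof of their result.

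The model is as follows. An uncorrupted example is a pair $(X,y)\in\R^d\times\R$ with
$$X\sim\normal(0,I_d),\qquad y=\beta\cdot X+\eta,\qquad \eta\sim\normal(0,\sigma^2)\text{ independent of }X .$$
Both $\beta\in\R^d$ and $\sigma\ge0$ are unknown, and no bound on either is assumed. The task is to estimate $\beta$ in Euclidean norm from data corrupted in the following sense.

\begin{definition}
An \emph{$\eps$-corrupted sample} $S'$ of size $N$ is produced in two steps. First, a multiset $S$ of $N$ independent uncorrupted examples is drawn. Then an adversary who sees $S$ replaces at most $\eps N$ of its elements by arbitrary points of $\R^d\times\R$.
\end{definition}

\subsection{Our Results and Techniques}

\begin{theorem}[Robust Linear Regression]\label{thm:main}
Let $0<\eps\le10^{-4}$ and $0<\tau<1$, and let $S'$ be an $\eps$-corrupted sample of size
\begin{equation}\label{eq:N}
N\ \ge\ \frac{d+1+2\ln(4/\tau)}{\eps^2}.
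\end{equation}
Given only $S'$ and $\eps$, a deterministic algorithm computes in $\poly(N)$ arithmetic operations a vector $\widehat\beta$ that, with probability at least $1-\tau$, satisfies
$$\|\widehat\beta-\beta\|_2\le300\,\sigma\,\eps\ln(1/\eps).$$
\end{theorem}

This contains the main theorem of \cite{DKS19} (Theorem~1.3 in the arXiv version), which has the same error rate and asks for $(d/\eps^2)\polylog(d/(\eps\tau))$ examples. That theorem also requires $\eps$ to be below an absolute constant; see the end of its proof in \cite[Appendix~D]{DKS19}. We have not optimized our constants. No estimator has error $o(\sigma\eps)$ \cite{Gao20}. The Statistical Query lower bound of \cite{DKS19} for unknown covariance is a separate result, which we do not revisit.

\paragraph{Intuition behind the Algorithm.}
Linear functions of $(x,y)$ carry two inner products: the true one, and the empirical one given by a weighting of $S'$. Corruption can greatly inflate a sum of squares, but can deflate it only by a factor $1-O(\delta)$, where $\delta\approx\eps\log(1/\eps)$. So the form
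$$\text{(empirical inner product)}\ -\ (1-O(\delta))\cdot\text{(true inner product)}$$
is \emph{positive semidefinite}. If two diagonal entries of such a form are small, so is the off-diagonal entry between them. Thus, when neither of two functions has an inflated norm, their empirical inner product is close to the true one.

Now let $b$ be the weighted least squares fit. The empirical correlation of the residual $y-b\cdot x$ with the covariates is zero, while the true correlation is $\beta-b$. Hence $b$ is accurate unless the residual or some covariate direction is inflated. Among covariate directions, only the top principal component needs checking.

Inflation can be detected without knowing the true norm, because it is caused by at most $\eps N$ points. We ask whether the $\eps N$ largest terms of the sum of squares make up more than a $4\delta$ share of the total. If they do, most of their contribution comes from outliers, and we downweight them. Each such step sets a weight to zero, so there is no convergence rate to analyze.

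\subsection{Comparison to Prior Work}

The proof in \cite{DKS19} robustly estimates the mean of the product $(y-b\cdot X)X$. The covariance of this product involves fourth moments, which do not concentrate uniformly in $b$ with $\tilde O(d)$ examples. That proof therefore truncates the residuals, estimates their scale, and runs three filters, under thirteen regularity conditions. We keep several of its ideas: the least squares fit and its normal equations, filtering on the residual and on a covariate direction, and absorbing $\|\beta-b\|_2$ into the left side of the final inequality. The filter on products, which accounts for most of that proof, turns out to be unnecessary.

The simplest later proofs that we know have two stages. Pensia, Jog and Loh \cite{PJL20} first clean the covariates, quoting a filtering theorem from robust mean estimation. They then analyze Huber regression, which requires local strong convexity of the loss and a threshold matched to the noise level. Their error, $O(\sigma\eps\sqrt{\log(1/\eps)})$, is smaller than that of \cite{DKS19} and of this paper. Awasthi, Das, Kong and Sen \cite{ADKS22}, whose work is closest to ours, also quote a covariate filter and follow it with iteratively trimmed least squares. They show that trimming reaches an approximate stationary point, and that such points have error $O(\sigma\eps\log(1/\eps))$. They assume that $\|\beta\|_2$ is bounded, and their iteration bound for trimming grows as $\sigma\to0$.

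Our proof has no second stage. It consists of the usual analysis of a filter, which those two papers import and we give in full, followed by one Cauchy--Schwarz inequality. This is possible because a scale-free test lets the same filter handle the residual, even though the residual changes in every round.

Several ingredients are borrowed. Filtering is due to \cite{DKK16}. Soft downweighting, and the invariant that outliers lose more weight than inliers, are standard; see \cite{CSV17} and \cite[Lemma~1]{JLST21}. So is restricting the update to the largest scores \cite{DHL19,DK23}. Our regularity condition is the second-moment part of the usual stability condition \cite{DK23}, also used in \cite{BJK15}, and we prove it by the usual union bound. Bounding the residuals and covariates of the outliers separately and then applying Cauchy--Schwarz is the strategy of \cite{ADKS22}, who follow \cite{CKMY21}. It also appears in \cite[Appendix~D]{DKS19}, for the truncated points. Our positive semidefinite form is a version of that step which treats inliers and outliers at once.

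\subsection{Other Related Works}

Refitting is interleaved with filtering in \cite{DKK19,JLST21}, but there the filter acts on the products $(y-b\cdot x)x$. Adil, B{\l}asiok, Chen and Sridharan \cite{ABCS26} recently showed, by bounding truncated fourth moments, that for Gaussian covariates the algorithm of \cite{JLST21} needs only $\tilde O(d/\eps^4)$ examples. Nearly linear running time is achieved in \cite{CAT20} by robust gradient descent. In Huber's weaker contamination model, \cite{DKPP23} reach error $O(\sigma\eps)$, starting from an estimate with the accuracy of Theorem~\ref{thm:main}.

\subsection{Structure of this Paper}

Section~\ref{sec:alg} presents the algorithm and derives Theorem~\ref{thm:main} from two propositions, which are proved in Appendices~\ref{app:good} and~\ref{app:filter}. Appendix~\ref{app:cov}, which the main theorem does not need, treats other covariances.

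\section{Robust Algorithm for Linear Regression}\label{sec:alg}

\subsection{Notation}

Throughout, $\eps$, $\tau$ and $N$ are as in Theorem~\ref{thm:main}, and
$$k=\lfloor\eps N\rfloor,\qquad \delta=15\,\eps\ln(1/\eps)<1/24 .$$
Write $S=\{Z_1,\dots,Z_N\}$ and $S'=\{z_1,\dots,z_N\}$, where $z_i=(x_i,y_i)$. We index them so that $[N]$ splits into a set $G$ on which $z_i=Z_i$ and a set $B$ of at most $k$ corrupted indices.

The letter $\ell$ denotes a linear function $\R^d\times\R\to\R$. Its coefficients are treated as constants in expectations, even if they were computed from the data. For a fresh uncorrupted example $Z$, let
$$\langle\ell,\ell'\rangle=\E[\ell(Z)\ell'(Z)],\qquad \|\ell\|^2=\langle\ell,\ell\rangle .$$
(When $\sigma=0$ this is only a seminorm, which does no harm.) Given weights $w\in[0,1]^N$ and $J\subseteq[N]$, the empirical counterparts are
$$Q_J(\ell,\ell')=\frac1N\sum_{i\in J}w_i\,\ell(z_i)\ell'(z_i),\qquad Q_J(\ell)=Q_J(\ell,\ell),\qquad Q=Q_{[N]} .$$
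We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the operator norm of a matrix.

\subsection{Main Algorithm}

Call $\ell$ \emph{heavy} if some set $H$ of at most $k$ indices has
$$Q_H(\ell)>4\delta\,Q(\ell).$$
To test this, let $H$ index the $k$ largest of the terms $w_i\ell(z_i)^2$, leaving out any that are zero. If $\ell$ is heavy, we call this $H$ its \emph{witness}.

The algorithm starts from $w=(1,\dots,1)$ and calls the following subroutine, each time on the latest weights, until it returns an estimate.

\begin{algorithm}[H]
\caption{One round of filtered least squares}\label{alg:filter}
\begin{algorithmic}[1]
\State \textbf{input:} $S'$, $\eps$, and weights $w\in[0,1]^N$.
\State Let $b\in\R^d$ minimize $\sum_iw_i(y_i-b\cdot x_i)^2$.
\State Let $M=\frac1N\sum_iw_ix_ix_i^T$, and find a unit vector $v$ with $v^TMv\ge(1-\delta)\|M\|_2$.
\State Define $r(x,y)=y-b\cdot x$ and $h(x,y)=v\cdot x$.
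\If{neither $r$ nor $h$ is heavy}
\State \Return the estimate $b$.
\EndIf
\State Let $\ell\in\{r,h\}$ be heavy with witness $H$, and let $m=\max_{i\in H}\ell(z_i)^2$.
\State \Return the weights $w'$ with $w'_i=w_i\,(1-\ell(z_i)^2/m)$ for $i\in H$, and $w'_i=w_i$ otherwise.
\end{algorithmic}
\end{algorithm}

The analysis rests on one deterministic property of the uncorrupted sample.

\begin{definition}\label{def:good}
The multiset $S$ is \emph{good} if every linear function $\ell$ satisfies:
\begin{itemize}
\item[(i)] $(1-\delta)\|\ell\|^2\le\frac1N\sum_i\ell(Z_i)^2\le(1+\delta)\|\ell\|^2$;
\item[(ii)] $\frac1N\sum_iu_i\,\ell(Z_i)^2\le\delta\|\ell\|^2$ for all $u\in[0,1]^N$ with $\sum_iu_i\le2k$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:good}
With probability at least $1-\tau$, the multiset $S$ is good.
\end{proposition}

Call $w\in[0,1]^N$ \emph{safe} if the uncorrupted points have lost no more weight than the corrupted ones:
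$$\sum_{i\in G}(1-w_i)\le\sum_{i\in B}(1-w_i).$$

\begin{proposition}\label{prop:filter}
If $S$ is good and $w$ is safe, then Algorithm~\ref{alg:filter} returns either
\begin{itemize}
\item[(i)] an estimate $b$ with $\|b-\beta\|_2\le20\,\delta\sigma$, or
\item[(ii)] safe weights $w'$.
\end{itemize}
\end{proposition}

The theorem follows directly from these two propositions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
No weight ever increases, and a call that returns weights sets a positive weight to zero, namely one at which the maximum $m$ is attained. So there are at most $N+1$ calls. Each call solves a least squares problem, sorts two lists, and finds $v$ by the power method.\footnote{For a deterministic version, let $p=\lceil\ln(2d)/\delta\rceil$ and take the best direction $M^pe$ over the $d$ coordinate vectors $e$. To check this, assume $M\ne0$ and put $\mu_j=e^TM^je$. Taking the trace shows that some $e$ has $\mu_{2p}\ge\|M\|_2^{2p}/d$. By Jensen's inequality, the Rayleigh quotient of $M^pe$ is $\mu_{2p+1}/\mu_{2p}\ge\mu_{2p}^{1/(2p)}\ge d^{-1/(2p)}\|M\|_2\ge(1-\delta)\|M\|_2$.} The total number of operations is thus $\poly(N)$.

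By Proposition~\ref{prop:good}, $S$ is good with probability at least $1-\tau$. The initial weights are safe. When $S$ is good, Proposition~\ref{prop:filter} shows that the weights stay safe and that the final estimate has error at most $20\delta\sigma=300\,\sigma\eps\ln(1/\eps)$.
\end{proof}

\begin{thebibliography}{CKMY21}
\small

\bibitem[ABCS26]{ABCS26}
D.~Adil, J.~B{\l}asiok, H.~Chen, and D.~N. Sridharan.
On efficient robust regression with subquadratic samples.
arXiv:2605.18042, 2026.

\bibitem[ADKS22]{ADKS22}
P.~Awasthi, A.~Das, W.~Kong, and R.~Sen.
Trimmed maximum likelihood estimation for robust learning in generalized linear models.
In \emph{NeurIPS}, 2022. arXiv:2206.04777.

\bibitem[BJK15]{BJK15}
K.~Bhatia, P.~Jain, and P.~Kar.
Robust regression via hard thresholding.
In \emph{NIPS}, 2015.

\bibitem[CAT+20]{CAT20}
Y.~Cherapanamjeri, E.~Aras, N.~Tripuraneni, M.~I. Jordan, N.~Flammarion, and P.~L. Bartlett.
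Optimal robust linear regression in nearly linear time.
arXiv:2007.08137, 2020.

\bibitem[CKMY21]{CKMY21}
S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau.
Online and distribution-free robustness: Regression and contextual bandits with Huber contamination.
In \emph{FOCS}, 2021.

\bibitem[CSV17]{CSV17}
M.~Charikar, J.~Steinhardt, and G.~Valiant.
Learning from untrusted data.
In \emph{STOC}, 2017.

\bibitem[DHL19]{DHL19}
Y.~Dong, S.~B. Hopkins, and J.~Li.
Quantum entropy scoring for fast robust mean estimation and improved outlier detection.
In \emph{NeurIPS}, 2019.

\bibitem[DK23]{DK23}
I.~Diakonikolas and D.~M. Kane.
\emph{Algorithmic High-Dimensional Robust Statistics}.
Cambridge University Press, 2023.

\bibitem[DKK+16]{DKK16}
I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart.
Robust estimators in high dimensions without the computational intractability.
In \emph{FOCS}, 2016.

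\bibitem[DKK+19]{DKK19}
I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, J.~Steinhardt, and A.~Stewart.
Sever: A robust meta-algorithm for stochastic optimization.
In \emph{ICML}, 2019.

\bibitem[DKPP23]{DKPP23}
I.~Diakonikolas, D.~M. Kane, A.~Pensia, and T.~Pittas.
Near-optimal algorithms for Gaussians with Huber contamination: Mean estimation and linear regression.
In \emph{NeurIPS}, 2023. arXiv:2312.01547.

\bibitem[DKS19]{DKS19}
I.~Diakonikolas, W.~Kong, and A.~Stewart.
Efficient algorithms and lower bounds for robust linear regression.
In \emph{SODA}, 2019. arXiv:1806.00040.

\bibitem[DS01]{DS01}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~I. North-Holland, 2001.

\bibitem[Gao20]{Gao20}
C.~Gao.
Robust regression via multivariate regression depth.
\emph{Bernoulli}, 26(2), 2020.

\bibitem[JLST21]{JLST21}
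A.~Jambulapati, J.~Li, T.~Schramm, and K.~Tian.
Robust regression revisited: Acceleration and improved estimation rates.
In \emph{NeurIPS}, 2021. arXiv:2106.11938.

\bibitem[LRV16]{LRV16}
K.~A. Lai, A.~B. Rao, and S.~Vempala.
Agnostic estimation of mean and covariance.
In \emph{FOCS}, 2016.

\bibitem[PJL20]{PJL20}
A.~Pensia, V.~Jog, and P.-L. Loh.
Robust regression with covariate filtering: Heavy tails and adversarial contamination.
arXiv:2009.12976, 2020.

\bibitem[Ver12]{Ver12}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012. arXiv:1011.3027.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:good}: Deterministic Regularity Conditions}\label{app:good}

The following standard fact is the only result we quote.

\begin{fact}[{\cite{DS01}; see \cite[Corollary~5.35]{Ver12}}]\label{fact:sv}
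Let $A$ be an $n\times p$ matrix with independent $\normal(0,1)$ entries, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, every unit vector $a\in\R^p$ satisfies
$$\sqrt n-\sqrt p-t\ \le\ \|Aa\|_2\ \le\ \sqrt n+\sqrt p+t .$$
\end{fact}

Write $Z_i=(X_i,\ \beta\cdot X_i+\sigma\xi_i)$, so that the $N\times(d+1)$ matrix $A$ with rows $(X_i,\xi_i)$ has independent $\normal(0,1)$ entries. For $\ell(x,y)=q\cdot x+cy$, the vector $a=(q+c\beta,\ c\sigma)$ satisfies $\ell(Z_i)=(Aa)_i$ and $\|\ell\|=\|a\|_2$. By homogeneity, it suffices to consider unit vectors $a$.

For condition (i), apply Fact~\ref{fact:sv} to $A$ with $t=\eps\sqrt N$. By \eqref{eq:N}, we have $\sqrt{d+1}\le\eps\sqrt N$, and the failure probability is at most $2e^{-\eps^2N/2}\le\tau/2$. Outside this event, $\|Aa\|_2^2/N$ lies between $(1-2\eps)^2\ge1-\delta$ and $(1+2\eps)^2\le1+\delta$.

For condition (ii), the sum is largest when $u$ is the indicator of the $2k$ largest values $\ell(Z_i)^2$. So it suffices to show that every submatrix formed by $2k$ rows of $A$ has squared norm at most $\delta N$. Put $L=\ln(1/\eps)\ge6$. Since $\binom N{2k}\eps^{2k}\le(1+\eps)^N\le e^{\eps N}$, there are at most $e^{(2L+1)\eps N}$ such submatrices. Apply Fact~\ref{fact:sv} to each, with $t^2=(4L+3)\eps N$. The total failure probability is at most $2e^{-\eps N/2}\le\tau/2$. Outside this event, each squared norm is at most
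$$3\,(2k+(d+1)+t^2)\ \le\ 3\,(2+1+4L+3)\,\eps N\ \le\ 15L\,\eps N\ =\ \delta N .$$
Hence both conditions hold with probability at least $1-\tau$. \qed

\section{Proof of Proposition~\ref{prop:filter}}\label{app:filter}

Let $u_i=1-w_i$ for $i\in G$ and $u_i=1$ for $i\in B$. Then $Q_G(\ell)=\frac1N\sum_i(1-u_i)\ell(Z_i)^2$, and $\sum_iu_i\le2|B|\le2k$ because $w$ is safe. Definition~\ref{def:good} therefore gives
\begin{equation}\label{eq:clean}
(1-2\delta)\|\ell\|^2\ \le\ Q_G(\ell)\ \le\ (1+\delta)\|\ell\|^2\qquad\text{for every linear }\ell .
\end{equation}
Since $Q(\ell)\ge Q_G(\ell)$, the lower bound also holds for $Q(\ell)$.

\subsection{Analysis if Weights are Returned}

Let $\ell$ be the chosen heavy function and $H$ its witness. Using condition (ii) of Definition~\ref{def:good}, then \eqref{eq:clean}, and then heaviness, we get
$$Q_{H\cap G}(\ell)\ \le\ \delta\|\ell\|^2\ \le\ 2\delta\,Q(\ell)\ <\ \tfrac12\,Q_H(\ell).$$
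Hence $Q_{H\cap G}(\ell)<Q_{H\cap B}(\ell)$. The update removes total weight $(N/m)\,Q_{H\cap G}(\ell)$ from $G$ and $(N/m)\,Q_{H\cap B}(\ell)$ from $B$, and it keeps all weights in $[0,1]$. So $w'$ is safe.

\subsection{Analysis if an Estimate is Returned}

Let $g(x,y)=(\beta-b)\cdot x$, so that $\|g\|=\|\beta-b\|_2$ is the error to be bounded.

Let $\ell\in\{r,h\}$. Since $\ell$ is not heavy and $|B|\le k$, we have $Q_B(\ell)\le4\delta\,Q(\ell)$. By \eqref{eq:clean},
$$(1-4\delta)\,Q(\ell)\ \le\ Q_G(\ell)\ \le\ (1+\delta)\|\ell\|^2 .$$
Moreover $\|h\|=1$, and the choice of $v$ gives $Q(g)\le\|M\|_2\|g\|^2\le Q(h)\|g\|^2/(1-\delta)$. As $\frac{1+\delta}{(1-4\delta)(1-\delta)}\le1+8\delta$ for $\delta<1/24$, we conclude that
\begin{equation}\label{eq:diag}
Q(r)\le(1+8\delta)\|r\|^2\qquad\text{and}\qquad Q(g)\le(1+8\delta)\|g\|^2 .
\end{equation}

Now consider the symmetric bilinear form
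$$P(\ell,\ell')=Q(\ell,\ell')-(1-2\delta)\langle\ell,\ell'\rangle .$$
It is positive semidefinite by \eqref{eq:clean}. By \eqref{eq:diag}, $P(r,r)\le10\delta\|r\|^2$ and $P(g,g)\le10\delta\|g\|^2$. The normal equations $\sum_iw_i\,r(z_i)\,x_i=0$ give $Q(r,g)=0$. On an uncorrupted example $r=g+\eta$, so $\langle r,g\rangle=\|g\|^2$ and $\|r\|\le\sigma+\|g\|$. The Cauchy--Schwarz inequality for $P$ now yields
$$(1-2\delta)\|g\|^2\ =\ |P(r,g)|\ \le\ \sqrt{P(r,r)\,P(g,g)}\ \le\ 10\delta\,(\sigma+\|g\|)\,\|g\| .$$
Thus $(1-12\delta)\|g\|\le10\delta\sigma$. Since $\delta<1/24$, this gives $\|\beta-b\|_2\le20\delta\sigma$. \qed

\section{Handling Non-Identity Covariance}\label{app:cov}

The same algorithm works when the covariance is only approximately the identity.

\begin{corollary}
In Theorem~\ref{thm:main}, suppose instead that $X\sim\normal(0,\Sigma)$ for an unknown $\Sigma\succ0$ with condition number $\kappa$. Let $\gamma=(1+8\delta)(\kappa-1)+10\delta$, and assume $\delta\gamma\le1/40$. Then, with probability at least $1-\tau$,
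$$\|\Sigma^{1/2}(\widehat\beta-\beta)\|_2\le8\sigma\sqrt{\delta\gamma}.$$
For $\kappa=1+O(\eps\log(1/\eps))$, this is still $O(\sigma\eps\log(1/\eps))$.
\end{corollary}

\begin{proof}
Appendix~\ref{app:good} applies with rows $(\Sigma^{-1/2}X_i,\xi_i)$ and $a=(\Sigma^{1/2}(q+c\beta),\,c\sigma)$. In Appendix~\ref{app:filter} we now have $\|g\|=\|\Sigma^{1/2}(\beta-b)\|_2$ and $\|h\|^2\le\|\Sigma\|_2$, and only the bound on $Q(g)$ changes. It becomes
$$Q(g)\ \le\ (1+8\delta)\,\|h\|^2\,\|\beta-b\|_2^2\ \le\ (1+8\delta)\,\kappa\,\|g\|^2,$$
so that $P(g,g)\le\gamma\|g\|^2$. Cauchy--Schwarz gives $(1-2\delta)\|g\|\le\sqrt{10\delta\gamma}\,(\sigma+\|g\|)$. The claim follows because $1-2\delta-\sqrt{10\delta\gamma}\ge5/12$.
\end{proof}

\end{document}
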